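\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\title{Eigenvalues of core covariance matrices with a fixed aspect ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
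\maketitle

\begin{abstract}
The core of a covariance matrix of $p_1\times p_2$ data is what remains after whitening by its separable component. Up to scale, cores are the positive semidefinite matrices whose two partial traces are scalar. We study which spectra a core can have. Write $(p_1,p_2)=(ma,mb)$, and deal a decreasing list of $p_1p_2$ nonnegative numbers cyclically into $m^2$ shorter lists. We prove that the long list is the spectrum of a core if and only if the short lists are the spectra of symmetric matrices whose average is a core of format $(a,b)$. There is no restriction on the rank. The same reduction holds for the quantum marginal problem whenever all eigenvalue multiplicities of both marginals are divisible by $m$. It follows that Horn's inequalities describe the spectra of cores when one dimension divides the other. For every fixed ratio $p_1:p_2$, the spectra are described by a number of linear inequalities that is bounded independently of the dimensions, apart from ordering, nonnegativity and the trace condition. Two suffice for the ratio $2:1$ and six for $3:2$. For coprime dimensions the reduction gives nothing; in arbitrary dimensions we characterize the spectra of partial-isotropy cores whose normalized spikes differ by at least $\min(p_1,p_2)$.
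\end{abstract}

\noindent\textbf{Keywords:} core covariance matrix; Horn's inequalities; Kronecker coefficients; Kronecker-core decomposition; partial isotropy; quantum marginal problem

\section{Introduction}\label{sec1}

The covariance matrix $\Sigma$ of a random $p_1\times p_2$ matrix has order $p=p_1p_2$, which in applications often exceeds the sample size. The separable model $\Sigma=\Sigma_2\otimes\Sigma_1$ \cite{dawid} makes estimation possible, at the price of a strong assumption. To measure departures from that assumption, Hoff, McCormack and Zhang \cite{hoff} introduced the Kronecker-core decomposition $\Sigma=K^{1/2}CK^{1/2,\top}$. Here $K$ is separable, and the core $C$ is constrained only by its partial traces:
\begin{align}\label{eq.core}
\tr_1(C)=p_2I_{p_1},\qquad \tr_2(C)=p_1I_{p_2}.
\end{align}
Sung \cite{sung} studied the geometry of the cores of a fixed rank $r$ and used it to fit the partial-isotropy model $C=(1-w)AA^\top+wI_p$, in which $AA^\top$ is a core of rank $r$.

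Much of this methodology concerns the eigenvalues of $C$. Partial isotropy is a hypothesis about them, core shrinkage \cite{hoff} pulls them toward $1$, and two of the separability tests in \cite{sunghoff} are functions of their sample versions. It is therefore natural to ask which lists of eigenvalues are possible. For a correlation matrix the answer is given by the Schur--Horn theorem \cite{horn}: every nonnegative list with the correct sum occurs. B\"urgisser, Christandl and Ikenmeyer \cite{bci} proved the same for complex Hermitian cores when $p_1=p_2$. For rectangular data there are obstructions. The rank is bounded below by the sample size threshold of \cite{derksen}, and, as we shall see, the sizes of the eigenvalues are also constrained, even at full rank.

In quantum information, our question is the marginal problem with two maximally mixed marginals. It is equivalent to the asymptotic positivity of Kronecker coefficients with two rectangular shapes \cite{klyachko04,chm}. General theory shows that the answer is a polytope and indexes its inequalities by the solutions of auxiliary geometric problems \cite{bs,klyachko04,ressayre,vw}. Those problems grow with the dimensions and have been worked out in small formats; see \cite{vdberg} for an account of such computations. Lexicographically maximal spectra with uniform marginals are studied in \cite{li}. We know of no earlier description of all the spectra by a bounded number of inequalities for any infinite family of non-square formats.

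Our results fall into three parts. The first is an exact reduction to the aspect ratio. Let $p_1=ma$, $p_2=mb$ and $n=m^2$. Given $\lambda_1\geq\cdots\geq\lambda_p\geq0$, form the $n$ lists
\begin{align}\label{eq.deal}
\lambda^{(i)}:=(\lambda_i,\lambda_{i+n},\lambda_{i+2n},\ldots),\qquad i=1,\ldots,n,
\end{align}
each of length $ab$. We prove that $\lambda$ is the spectrum of a core of format $(p_1,p_2)$ if and only if there are symmetric matrices with spectra $\lambda^{(1)},\ldots,\lambda^{(n)}$ whose average is a core of format $(a,b)$. More generally, Theorem \ref{thm.main} treats any two marginal spectra whose multiplicities are divisible by $m$. The theorem of \cite{bci} is the case $a=b=1$, and the ``if'' direction extends their construction. The content lies in the converse. We show that whenever a solution exists, some solution commutes with a pair of transformations built from clock and shift matrices. Averaging over the symmetries would change the spectrum. Instead we minimize a residual jointly over the matrix and its symmetries.

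The second part turns the reduction into inequalities. If $p_2$ divides $p_1$, the spectra of cores are described by Horn's inequalities, and the asymptotic positivity of the corresponding Kronecker coefficients is decided by a single Littlewood--Richardson coefficient. For an arbitrary fixed ratio $a:b$, Theorem \ref{thm.bounded} shows that the number of inequalities needed is bounded independently of $m$. We write these inequalities out for the ratios $2:1$ and $3:2$.

The third part concerns partial-isotropy cores. Theorem \ref{thm.spikes} describes their possible spikes by a pair of Horn problems in two cases: when $r\leq\gcd(p_1,p_2)^2$, and when consecutive nonzero eigenvalues of $AA^\top$ differ by at least $\min(p_1,p_2)$. The second case allows coprime dimensions, for which the reduction is empty. We do not solve the coprime problem in general.

\subsection{Organization}

Section \ref{sec2} collects the facts that we use. Section \ref{sec3} analyzes the residual on the set of matrices with prescribed spectra. The reduction is proved in Section \ref{sec4}, and the inequalities are derived in Section \ref{sec5}. Section \ref{sec6} treats partial-isotropy cores, Section \ref{sec7} gives examples, and Section \ref{sec8} discusses what remains open. The ancillary proofs are in Appendix \ref{appA}.

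\subsection{Notations}

\begin{itemize}
\item $[N]:=\{1,\ldots,N\}$, and $\R^N_\downarrow$ is the set of nonincreasing vectors in $\R^N$. We call such vectors \emph{sorted}.
\item $\Delta_p:=\{\lambda\in\R^p_\downarrow:\lambda_p\geq0,\ \sum_k\lambda_k=p\}$.
\item $\lambda(C)$ is the sorted spectrum of a Hermitian matrix $C$, and $\calO(\ell)$ is the set of Hermitian matrices with spectrum $\ell$.
\item $\mu^{[m]}$ is the vector obtained by repeating each entry of $\mu$ exactly $m$ times.
\item $\ip{X}{Y}:=\tr(X^*Y)$, summed over the components for tuples, and $\|\cdot\|$ is the associated norm.
\item The partial traces are the linear maps with $\tr_1(M_2\otimes M_1)=\tr(M_2)M_1$ and $\tr_2(M_2\otimes M_1)=\tr(M_1)M_2$, where $M_j$ has order $p_j$.
\end{itemize}
For $X,Y\in\bbC^{p_1\times p_2}$, we then have
\begin{align}\label{eq.ptrace}
\tr_1(\vect(X)\vect(Y)^*)=XY^*,\qquad \tr_2(\vect(X)\vect(Y)^*)=X^\top\bar Y.
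\end{align}
Throughout, $p_1=ma$, $p_2=mb$ and $n=m^2$, where $m$ is any common divisor of $p_1$ and $p_2$.

\section{Preliminaries}\label{sec2}

\subsection{Kronecker-core decomposition}

The separable component $K$ of a positive definite $\Sigma$ is the separable matrix that minimizes $\tr(K^{-1}\Sigma)+\log|K|$. The core is $K^{-1/2}\Sigma K^{-1/2,\top}$, and it satisfies (\ref{eq.core}) \cite{hoff}. Its eigenvalues are those of $K^{-1}\Sigma$, so they do not depend on the choice of square root. We allow singular cores as well.

\begin{definition}
A \emph{core of format $(p_1,p_2)$} is a real positive semidefinite matrix of order $p$ satisfying (\ref{eq.core}). The set of spectra of such cores is denoted by $\Lambda_{p_1,p_2}\subset\Delta_p$.
\end{definition}

\subsection{Sums of Hermitian matrices}

For $I=\{i_1<\cdots<i_k\}$, let $\pi(I)$ be the partition $(i_k-k,\ldots,i_1-1)$. Let $c^{\gamma}_{\ell^1,\ldots,\ell^s}$ be the coefficient of the Schur function $s_\gamma$ in the product $s_{\ell^1}\cdots s_{\ell^s}$. We use the following solution of Horn's problem.

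\begin{thm}[\cite{klyachko98,kt}; see \cite{fulton}]\label{thm.horn}
Let $\ell^1,\ldots,\ell^s,\gamma\in\R^N_\downarrow$. There exist $C_i\in\calO(\ell^i)$ with $\sum_iC_i\in\calO(\gamma)$ if and only if $\sum_k\gamma_k=\sum_{i,k}\ell^i_k$ and
\[
\sum_{k\in J}\gamma_k\leq\sum_{i=1}^s\sum_{k\in I_i}\ell^i_k
\]
for all subsets $J,I_1,\ldots,I_s$ of $[N]$ of equal size with $c^{\pi(J)}_{\pi(I_1),\ldots,\pi(I_s)}>0$. If $\gamma$ and the $\ell^i$ are partitions, this is equivalent to $c^\gamma_{\ell^1,\ldots,\ell^s}>0$.
\end{thm}

The lists in (\ref{eq.deal}) arise from a theorem of Fomin, Fulton, Li and Poon \cite[Section 2]{fflp}, which also follows from Theorem \ref{thm.horn} and the Schur positivity results of \cite{lpp}.

\begin{lemma}\label{lem.deal}
Let $C_1,\ldots,C_n$ be Hermitian of order $N$, and let $\lambda\in\R^{nN}_\downarrow$ list all of their eigenvalues. Then there are $C_i'\in\calO(\lambda^{(i)})$ with $\sum_iC_i'=\sum_iC_i$.
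\end{lemma}

The lemma holds for any number of summands. We quote it for two, and deduce the general case in Appendix \ref{appA1}.

We also need a version of the Hersch--Zwahlen inequality \cite{hz}. A Hermitian matrix $H$ of order $N$ acts on $\bigwedge^k\bbC^N$ as a derivation, with eigenvalues the sums of $k$ eigenvalues of $H$. We say that a subspace with basis $y_1,\ldots,y_k$ has \emph{$H$-level at most $t$} if $y_1\wedge\cdots\wedge y_k$ lies in the sum of the eigenspaces with eigenvalue at most $t$.

\begin{lemma}\label{lem.level}
Let $h$ be an ordering of the eigenvalues of $H$. Let $y_1,\ldots,y_N$ be orthonormal eigenvectors of a Hermitian matrix $C$, in the order of $\lambda(C)$. If the span of $y_1,\ldots,y_k$ has $H$-level at most $h_1+\cdots+h_k$ for every $k$, then $\tr(HC)\leq\ip{h}{\lambda(C)}$. The hypothesis always holds when $h$ is sorted.
\end{lemma}
\begin{proof}
See Appendix \ref{appA1}.
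\end{proof}

\subsection{Clock and shift matrices}\label{sec2.3}

Let $\zeta=e^{2\pi\mathrm{i}/m}$, let $P=\diag(1,\zeta,\ldots,\zeta^{m-1})$, and let $Q$ be the cyclic shift $e_j\mapsto e_{j+1}$. Then $PQ=\zeta QP$. The $n$ \emph{Weyl matrices} $W=Q^sP^t$, $0\leq s,t<m$, are unitary and mutually orthogonal, and they satisfy
\begin{align}\label{eq.weyl}
PWP^*=\zeta^sW,\qquad QWQ^*=\zeta^{-t}W.
\end{align}
Let $\mathbb{A}=\{e^{\mathrm{i}t}:0\leq t<2\pi/m\}$. The arcs $\zeta^j\mathbb{A}$ partition the unit circle.

\begin{lemma}\label{lem.weyl}
Suppose $U$ and $V$ are unitary and $UV=\zeta VU$. Then, in some orthonormal basis, $U=\bigoplus_ux_uP$ and $V=\bigoplus_uz_uQ$ with all $x_u,z_u\in\mathbb{A}$.
\end{lemma}
\begin{proof}
This is standard; a proof is included in Appendix \ref{appA1}.
\end{proof}

\section{Descent on isospectral manifolds}\label{sec3}

In this section, we show that at a stationary point of the residual there is either a descent direction of a special form or a proof that the residual cannot vanish. The absence of spurious local minima goes back to Kirwan \cite{kirwan} and Ness \cite{ness}, and the tangent space criterion appears in \cite{ressayre,vw}. We give direct proofs because Section \ref{sec4} depends on the exact form of the descent directions.

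The same setting will serve for the large and the small format. Fix $q_1,q_2,s\geq1$. Let $G=GL_{q_1}(\bbC)\times GL_{q_2}(\bbC)$, with Lie algebra $\mathfrak{g}$, and let $G_{\mathrm{u}}$ be the subgroup of unitary pairs. The group acts on $\calE_1=\cdots=\calE_s=\bbC^{q_1q_2}$ by $g_2\otimes g_1$, on $\calE_{s+1}=\bbC^{q_1}$ by $g_1$, and on $\calE_{s+2}=\bbC^{q_2}$ by $g_2$. The corresponding actions of $X=(X_1,X_2)\in\mathfrak{g}$ are
\[
\rho_i(X)=I\otimes X_1+X_2\otimes I\quad(i\leq s),\qquad\rho_{s+1}(X)=X_1,\qquad\rho_{s+2}(X)=X_2.
\]
A \emph{tuple} is a sequence $\bC=(C_1,\ldots,C_{s+2})$ of operators on these spaces, and $G$ acts on tuples by conjugation. Define
\[
\Phi(\bC):=\Big(\tr_1\Big(\sum_{i\leq s}C_i\Big)+C_{s+1},\ \tr_2\Big(\sum_{i\leq s}C_i\Big)+C_{s+2}\Big)\in\mathfrak{g},\qquad f(\bC):=\tfrac12\|\Phi(\bC)\|^2.
\]
The linear map $\Phi$ is $G$-equivariant, commutes with taking adjoints, and satisfies
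\begin{align}\label{eq.adjoint}
\ip{X}{\Phi(\bC)}=\sum_i\ip{\rho_i(X)}{C_i}.
\end{align}
We call sorted spectra $\ell^1,\ldots,\ell^{s+2}$ \emph{solvable} if $\Phi$ vanishes somewhere on $\prod_i\calO(\ell^i)$. Thus the last two spectra prescribe the negatives of the partial traces of $C_1+\cdots+C_s$.

\begin{definition}\label{def.pattern}
A \emph{pattern} $(\tau;h^1,\ldots,h^{s+2})$ consists of a Hermitian pair $\tau\in\mathfrak{g}$ and an ordering $h^i$ of the eigenvalues of each $\rho_i(\tau)$. An \emph{inversion} is a triple $(i,k,l)$ with $k<l$ and $h^i_k<h^i_l$, and its \emph{size} is $h^i_l-h^i_k$.

The pattern is \emph{valid} if for every Hermitian tuple $\bC$ there is $g\in G_{\mathrm{u}}$ such that
\[
\tr(\rho_i(g\tau g^*)C_i)\leq\ip{h^i}{\lambda(C_i)}\quad\text{for all }i.
\]
It is \emph{admissible} if the multiset of sizes of its inversions is contained in the multiset of positive differences between two eigenvalues of $\tau_1$ or two eigenvalues of $\tau_2$.
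\end{definition}

By Lemma \ref{lem.level}, sorted vectors $h^i$ play no role in validity. By (\ref{eq.adjoint}), solvable spectra satisfy
\begin{align}\label{eq.ineq}
\sum_i\ip{h^i}{\ell^i}\geq0\quad\text{for every valid pattern.}
\end{align}

Let $\bC\in\prod_i\calO(\ell^i)$, and put $T:=-\Phi(\bC)$. We call $\bC$ \emph{stationary} if $C_i$ commutes with $\rho_i(T)$ for every $i$. In that case, choose an orthonormal basis $(y^i_k)_k$ of each $\calE_i$ with
\[
C_iy^i_k=\ell^i_ky^i_k,\qquad\rho_i(T)y^i_k=h^i_ky^i_k,
\]
ordered so that $h^i$ is nonincreasing wherever $\ell^i$ is constant. Every inversion $(i,k,l)$ then has $\ell^i_k>\ell^i_l$, and
\begin{align}\label{eq.value}
\sum_i\ip{h^i}{\ell^i}=\ip{T}{\Phi(\bC)}=-\|T\|^2.
\end{align}
Let $\calN$ be the complex span of the tuples with $y^i_l(y^i_k)^*$ in position $i$ and zeros elsewhere, where $(i,k,l)$ is an inversion. This space does not depend on the bases. Indeed, its $i$th component is the sum of the joint eigenspaces on which $[C_i,\cdot\,]$ is negative and $[\rho_i(T),\cdot\,]$ is positive.

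For a skew-Hermitian tuple $Z$, write $\bC_Z(t):=(e^{tZ_i}C_ie^{-tZ_i})_i$.

\begin{lemma}\label{lem.descent}
We have $f(\bC_Z(t))<f(\bC)$ for all small $t>0$ in each of the following cases.
\begin{itemize}
\item[(i)] $\bC$ is not stationary, and $Z_i=[\rho_i(T),C_i]$.
\item[(ii)] $\bC$ is stationary, $E$ is a nonzero element of $\calN\cap\ker\Phi$, and $Z=Y-Y^*$, where $Y$ is the unique element of $\calN$ with $[Y_i,C_i]=E_i$ for all $i$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem.cert}
Suppose $\bC$ is stationary and $\calN\cap\ker\Phi=\{0\}$. Let $\tau$ be a Hermitian pair such that each $\rho_i(\tau)$ is a nondecreasing function of $\rho_i(T)$, and let $h^i_k(\tau)$ be its eigenvalue on $y^i_k$. Then the pattern $(\tau;h^1(\tau),\ldots,h^{s+2}(\tau))$ is valid and admissible. In particular, if the spectra of $\bC$ are solvable, then $\Phi(\bC)=0$.
\end{lemma}

Both lemmas are proved in Appendix \ref{appA2}. They allow us to pass between complex and real matrices. The following is a special case of a theorem of O'Shea and Sjamaar \cite{os}.

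\begin{cor}\label{cor.real}
Solvable spectra admit a real symmetric solution.
\end{cor}
\begin{proof}
Minimize $f$ over the real symmetric tuples with these spectra. The direction in Lemma \ref{lem.descent}(i) is real, so the minimizer is stationary. The space $\calN\cap\ker\Phi$ is closed under complex conjugation. If it were nonzero, it would contain a nonzero real $E$, and the direction in Lemma \ref{lem.descent}(ii) would be real. Hence it is zero, and Lemma \ref{lem.cert} applies.
\end{proof}

\section{Reduction to the aspect ratio}\label{sec4}

We now state the main result. Neither positivity nor a bound on the rank is assumed.

\begin{thm}\label{thm.main}
Let $p_1=ma$, $p_2=mb$ and $n=m^2$. For $\lambda\in\R^p_\downarrow$, $\mu\in\R^a_\downarrow$ and $\nu\in\R^b_\downarrow$, the following are equivalent.
\begin{itemize}
\item[(i)] Some $C\in\calO(\lambda)$ has partial traces with spectra $\mu^{[m]}$ and $\nu^{[m]}$.
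\item[(ii)] There are $C_i\in\calO(\lambda^{(i)})$, $i\in[n]$, such that $(C_1+\cdots+C_n)/m$ has partial traces with spectra $\mu$ and $\nu$.
\end{itemize}
In either statement the matrices may be required to be real. In particular, $\lambda\in\Delta_p$ belongs to $\Lambda_{p_1,p_2}$ if and only if there are real symmetric matrices with spectra $\lambda^{(1)},\ldots,\lambda^{(n)}$ whose average is a core of format $(a,b)$.
\end{thm}

\subsection{Symmetric solutions}

Take $s=1$ and $(q_1,q_2)=(p_1,p_2)$ in Section \ref{sec3}. Let $\mathcal{X}$ be the set of tuples $(C,-M_1,-M_2)$ with $C\in\calO(\lambda)$, $M_1\in\calO(\mu^{[m]})$ and $M_2\in\calO(\nu^{[m]})$. Statement (i) says that $\Phi$ vanishes somewhere on $\mathcal{X}$. Call $U,V\in G_{\mathrm{u}}$ a \emph{Weyl pair} if
\begin{align}\label{eq.pair}
U_1V_1=\zeta V_1U_1,\qquad U_2V_2=\bar\zeta V_2U_2.
\end{align}
The matrices $U_2\otimes U_1$ and $V_2\otimes V_1$ then commute, and so do the actions of $U$ and $V$ on tuples.

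\begin{prop}\label{prop.sym}
If $\Phi$ vanishes somewhere on $\mathcal{X}$, then it vanishes at a point of $\mathcal{X}$ that is fixed by a Weyl pair.
\end{prop}
\begin{proof}
Let $\mathcal{Y}$ be the set of triples $(\bC,U,V)$ in which $(U,V)$ is a Weyl pair fixing $\bC\in\mathcal{X}$. This set is compact. It is also nonempty. To see this, take for $U_1,V_1$ direct sums of copies of $P,Q$, and for $U_2,V_2$ direct sums of copies of $\bar P,\bar Q$. Take $M_1=\bigoplus_u\mu_uI_m$ and $M_2=\bigoplus_v\nu_vI_m$, and let $C$ be diagonal in a common orthonormal eigenbasis of $U_2\otimes U_1$ and $V_2\otimes V_1$.

Choose $(\bC,U,V)\in\mathcal{Y}$ to minimize $f(\bC)$, and put $T=-\Phi(\bC)$. By equivariance, $T$ commutes with $U$ and $V$. The direction in Lemma \ref{lem.descent}(i) is therefore fixed by $U$ and $V$, so moving along it keeps the triple in $\mathcal{Y}$. Hence $\bC$ is stationary.

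Suppose that $\calN\cap\ker\Phi\neq\{0\}$. This complex vector space is preserved by $U$, by $V$ and by the map $E\mapsto([\rho_i(T),E_i])_i$, and these three maps commute. They have a common eigenvector $E$, say
\[
U\cdot E=e^{\mathrm{i}\alpha}E,\qquad V\cdot E=e^{\mathrm{i}\beta}E,\qquad[\rho_i(T),E_i]=cE_i.
\]
By the definition of $\calN$, we have $c>0$. We may therefore change the symmetries to
\[
U':=Ue^{-\mathrm{i}\alpha T/c},\qquad V':=Ve^{-\mathrm{i}\beta T/c}.
\]
Since $T$ commutes with $U$ and $V$, the new pair satisfies (\ref{eq.pair}). It fixes $\bC$, because $\bC$ is stationary, and by construction it fixes $E$. It preserves $\calN$, so it also fixes the tuples $Y$ and $Z$ of Lemma \ref{lem.descent}(ii), by the uniqueness of $Y$. Thus $(\bC_Z(t),U',V')\in\mathcal{Y}$ for all $t$, which contradicts minimality.

Hence $\calN\cap\ker\Phi=\{0\}$, and Lemma \ref{lem.cert} gives $\Phi(\bC)=0$.
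\end{proof}

The use of a common eigenvector in a normal direction is reminiscent of the fixed point argument of Koll\'ar and Szab\'o \cite[Appendix]{ry}. Here the symmetries must be allowed to move, and only their commutator is kept fixed.

\subsection{Proof of the reduction}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Assume (i). By Proposition \ref{prop.sym}, we may assume that $C$ commutes with $U_2\otimes U_1$ and $V_2\otimes V_1$ for some Weyl pair. Apply Lemma \ref{lem.weyl} to $(U_1,V_1)$ and to $(\bar U_2,\bar V_2)$. After conjugating everything by an element of $G_{\mathrm{u}}$, we have
\[
U_1=\bigoplus_{u=1}^ax_uP,\quad V_1=\bigoplus_{u=1}^az_uQ,\quad\bar U_2=\bigoplus_{v=1}^bx'_vP,\quad\bar V_2=\bigoplus_{v=1}^bz'_vQ,
\]
with all the phases in $\mathbb{A}$.

Divide $p_1\times p_2$ matrices into blocks of size $m\times m$. For a Weyl matrix $W=Q^sP^t$, let $e(u,v,W)\in\bbC^p$ be the vectorization of the matrix with $W/\sqrt m$ in block $(u,v)$ and zeros elsewhere. These vectors form an orthonormal basis. By (\ref{eq.weyl}), they are joint eigenvectors of $U_2\otimes U_1$ and $V_2\otimes V_1$, with eigenvalues
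\begin{align}\label{eq.eig}
(x_u\bar x'_v\zeta^s,\ z_u\bar z'_v\zeta^{-t}).
\end{align}
The products $\zeta^j\mathbb{A}\times\zeta^k\mathbb{A}$ partition the torus into $n$ boxes, which we number from $1$ to $n$. For each $(u,v)$ and each $i$, there is exactly one Weyl matrix $W^i_{uv}$ for which (\ref{eq.eig}) lies in box $i$. The span of the $ab$ vectors $e(u,v,W^i_{uv})$ is a sum of joint eigenspaces, so $C$ preserves it. Let $C_i$ be the matrix of the restriction of $C$ in this basis, with rows and columns indexed by $[a]\times[b]$. The eigenvalues of $C_1,\ldots,C_n$ together make up $\lambda$.

By (\ref{eq.ptrace}), block $(u,u')$ of $\tr_1(C)$ equals
\[
\frac1m\sum_{i=1}^n\sum_{v=1}^b(C_i)_{uv,u'v}\,W^i_{uv}(W^i_{u'v})^*.
\]
Suppose $(C_i)_{uv,u'v}\neq0$. Then the two basis vectors involved have the same eigenvalues (\ref{eq.eig}). Hence $x_u/x_{u'}$ and $z_u/z_{u'}$ are powers of $\zeta$. Since all four numbers lie in $\mathbb{A}$, both ratios equal $1$, and therefore $W^i_{uv}=W^i_{u'v}$. Every nonzero term above is thus a multiple of $I_m$. The same argument applies to $\tr_2$, using the phases $x'_v,z'_v$. We obtain
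\begin{align}\label{eq.split}
\tr_j(C)=\tr_j\Big(\frac1m\sum_{i=1}^nC_i\Big)\otimes I_m,\qquad j=1,2.
\end{align}
So the partial traces of $\sum_iC_i/m$ have spectra $\mu$ and $\nu$. By Lemma \ref{lem.deal}, we can replace the $C_i$ by matrices with spectra $\lambda^{(i)}$ without changing their sum. This proves (ii).

Conversely, assume (ii), and list the Weyl matrices as $W^1,\ldots,W^n$. Let $C$ act by the matrix $C_i$ on the span of the vectors $e(u,v,W^i)$. Then $C$ has spectrum $\lambda$, and (\ref{eq.split}) holds by the same computation. This proves (i).

Corollary \ref{cor.real}, with $s=1$ and with $s=n$, gives real solutions. For the last assertion, take $\mu=(p_2,\ldots,p_2)$ and $\nu=(p_1,\ldots,p_1)$.
\end{proof}

\section{Inequalities for a fixed aspect ratio}\label{sec5}

For sorted $\lambda$, the gaps within the lists $\lambda^{(i)}$ are the numbers $d_j:=\lambda_j-\lambda_{j+n}$. They satisfy
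\begin{align}\label{eq.gaps}
d_j\leq d_{j'}+d_{j''}\quad\text{whenever }j'\leq j\leq j''\leq j'+n,
\end{align}
because $d_j\leq\lambda_{j'}-\lambda_{j''+n}$ and $\lambda_{j''}\geq\lambda_{j'+n}$. This observation will make most inequalities redundant.

\subsection{Integer ratios}

\begin{cor}\label{cor.horn}
Suppose $p_1=ap_2$, and let $n=p_2^2$. Then $\lambda\in\Delta_p$ belongs to $\Lambda_{p_1,p_2}$ if and only if
\[
\sum_{i=1}^n\sum_{k\in I_i}\lambda_{i+(k-1)n}\geq n|J|
\]
for all subsets $J,I_1,\ldots,I_n$ of $[a]$ of equal size with $c^{\pi(J)}_{\pi(I_1),\ldots,\pi(I_n)}>0$. For $a=2$, these conditions reduce to
\begin{align}\label{eq.two}
\lambda_2+\cdots+\lambda_{n+1}\ \geq\ n\ \geq\ \lambda_n+\cdots+\lambda_{2n-1}.
\end{align}
\end{cor}
\begin{proof}
The only core of format $(a,1)$ is $I_a$. So the first claim follows from Theorems \ref{thm.main} and \ref{thm.horn}. For $a=2$, the conditions say that $2d_i\leq d_1+\cdots+d_n$ for every $i\in[n]$. By (\ref{eq.gaps}), this is automatic for $1<i<n$. The cases $i=1$ and $i=n$ give (\ref{eq.two}).
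\end{proof}

Let $g(\cdot,\cdot,\cdot)$ denote the Kronecker coefficients of the symmetric group. Three partitions of the same size are the spectra of a matrix and of its two partial traces if and only if some common multiple of them has a positive Kronecker coefficient \cite{klyachko04,chm}. Theorem \ref{thm.main} with $b=1$, together with Theorem \ref{thm.horn}, therefore gives the following.

\begin{cor}
Let $\mu$ be a partition with at most $a$ parts, and let $\lambda$ be a partition of $m|\mu|$ with at most $am^2$ parts. Let $\nu$ consist of $m$ parts equal to $|\mu|$. Then $g(N\lambda,N\mu^{[m]},N\nu)>0$ for some $N\geq1$ if and only if $c^{m\mu}_{\lambda^{(1)},\ldots,\lambda^{(n)}}>0$.
\end{cor}

\subsection{Arbitrary ratios}\label{sec5.2}

Now take $s=n$ and $(q_1,q_2)=(a,b)$ in Section \ref{sec3}, with $C_{n+1}=-nbI_a$ and $C_{n+2}=-naI_b$. By Theorem \ref{thm.main}, a vector $\lambda\in\Delta_p$ lies in $\Lambda_{p_1,p_2}$ exactly when $\Phi$ vanishes for some $C_i\in\calO(\lambda^{(i)})$. Both components of $\Phi(\bC)$ have trace zero. We accordingly consider only patterns in which $\tau_1$ and $\tau_2$ have trace zero and $h^{n+1},h^{n+2}$ are sorted. These two vectors contribute nothing to (\ref{eq.ineq}), and we omit them.

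In the space of pairs $\tau$ of real diagonal matrices of trace zero, consider the hyperplanes on which two diagonal entries of $\rho_1(\tau)$ agree. Their intersection is $\{0\}$. Following \cite{klyachko04}, we choose a generator for each ray of this arrangement and call it an \emph{edge}. The finite set of edges depends only on $a$ and $b$.

\begin{thm}\label{thm.bounded}
Let $L=2(a^2+b^2)$. A vector $\lambda\in\Delta_p$ belongs to $\Lambda_{ma,mb}$ if and only if
\[
\sum_{i=1}^n\ip{h^i}{\lambda^{(i)}}\geq0
\]
for every valid and admissible pattern in which $\tau$ is an edge and $h^i$ is sorted for $L<i\leq n-L$. The number of these inequalities is bounded by a constant that depends on $a$ and $b$, but not on $m$.
\end{thm}
\begin{proof}
Each edge gives at most $((ab)!)^{2L}$ such patterns, which proves the last claim. Necessity follows from (\ref{eq.ineq}). For sufficiency, suppose that $\lambda\notin\Lambda_{ma,mb}$.

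For $S\subset[n]$, let $\mathcal{X}_S$ be the set of tuples with $C_i\in\calO(\lambda^{(i)})$ for $i\in S$ and $C_i\in\conv\calO(\lambda^{(i)})$ for $i\notin S$. Minimize $f$ over $\mathcal{X}_{[n]}$. By Lemmas \ref{lem.descent} and \ref{lem.cert} and by (\ref{eq.value}), we obtain a valid and admissible pattern with $\sum_i\ip{h^i}{\lambda^{(i)}}<0$. Let $S$ be the set of indices $i$ for which $h^i$ is not sorted. Admissibility gives $|S|\leq\binom a2+\binom b2\leq L/2$. For $i\notin S$, the function $C\mapsto\ip{h^i}{\lambda(C)}$ is convex. Hence every tuple in $\mathcal{X}_S$ violates (\ref{eq.ineq}), and $0\notin\Phi(\mathcal{X}_S)$.

We claim that removing from $S$ an index $i$ with $L<i\leq n-L$ does not change $\Phi(\mathcal{X}_S)$. Put $D=a^2+b^2=L/2$, and let $K(\ell)$ be the image of $\calO(\ell)$ under $(\tr_1,\tr_2)$. This is a compact subset of a real space of dimension $D$. The support function of $\calO(\ell)$ is $H\mapsto\ip{\lambda(H)}{\ell}$, so for sorted $\ell$ and $\ell'$,
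\[
\conv K(\ell)+\conv K(\ell')=\conv K(\ell+\ell').
\]
There are at least $D$ indices outside $S$ on each side of $i$. By (\ref{eq.gaps}), the vector $\lambda^{(j)}+\lambda^{(j')}-\lambda^{(i)}$ is sorted whenever $j<i<j'$. It follows that $D\conv K(\lambda^{(i)})$ is a Minkowski summand of $\sum_{j\notin S}\conv K(\lambda^{(j)})$. On the other hand, every $K\subset\R^D$ satisfies
\[
K+D\conv K=(D+1)\conv K.
\]
Indeed, a point of $\conv K$ is a convex combination of $D+1$ points of $K$, one of which has weight at least $1/(D+1)$; compare \cite{schneider}. This proves the claim. We may therefore assume that $S$ contains no index with $L<i\leq n-L$.

Now minimize $f$ over $\mathcal{X}_S$. Let $\bC$ be a minimizer, so that $T=-\Phi(\bC)\neq0$. Each factor of $\mathcal{X}_S$ is invariant under unitary conjugation. Lemma \ref{lem.descent} thus shows that $\bC$ satisfies the hypotheses of Lemma \ref{lem.cert}. For $i\notin S$, first-order optimality says that $C_i$ maximizes $\tr(\rho_i(T)\,\cdot\,)$ on $\conv\calO(\lambda^{(i)})$. So $h^i(T)$ has no inversion, and $\tr(\rho_i(T)C_i)=\ip{h^i(T)}{\lambda^{(i)}}$. The last identity also holds for $i\in S$. Therefore
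\[
\sum_i\ip{h^i(T)}{\lambda^{(i)}}=-\|T\|^2<0.
\]

After conjugation by $G_{\mathrm{u}}$, we may assume that $T$ is diagonal. It is a nonnegative combination of the edges $\tau$ in the closure of its cell of the arrangement. For each of these, $\rho_i(\tau)$ is a nondecreasing function of $\rho_i(T)$. By Lemma \ref{lem.cert}, the patterns $(\tau;h^i(\tau))$ are valid and admissible, and $h^i(\tau)$ is sorted for $i\notin S$. Since $h^i(\tau)$ is linear in $\tau$, one of their inequalities fails at $\lambda$.
\end{proof}

Validity and admissibility depend only on $\tau$ and on the unsorted $h^i$, and not on their positions or on $n$. One finite classification of patterns in format $(a,b)$ thus describes $\Lambda_{ma,mb}$ for every $m$.

\subsection{The ratio $3:2$}

We carry out this classification for the first ratio not covered by Corollary \ref{cor.horn}. Write $\lambda[k,l]:=\lambda_k+\cdots+\lambda_l$, and define the reflected vector $\lambda^\vee$ by $\lambda^\vee_k:=2-\lambda_{p+1-k}$.

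\begin{thm}\label{thm.32}
Let $(p_1,p_2)=(3m,2m)$ and $n=m^2$. A vector $\lambda\in\Delta_{6n}$ is the spectrum of a core if and only if both $\lambda$ and $\lambda^\vee$ satisfy the three inequalities
\begin{align}
\lambda[2,2n+1]&\geq2n,\label{eq.a}\\
2\lambda[2,n+1]+\lambda[n+2,3n+1]-\lambda[5n+1,6n]&\geq3n+\lambda_2-\lambda_{n+2},\label{eq.b}\\
2\lambda[2,n+1]+\lambda[n+2,3n+1]-\lambda[5n+1,6n]&\geq3n+\lambda_{n+1}-\lambda_{2n+1}.\label{eq.c}
\end{align}
\end{thm}
\begin{proof}
See Appendix \ref{appA3}.
\end{proof}

\section{Spikes of partial-isotropy cores}\label{sec6}

Let $\lambda\in\Delta_p$ satisfy $\lambda_r>\lambda_{r+1}=\cdots=\lambda_p=w$, where $1\leq r<p$. Then $w<1$, and we define the \emph{normalized spikes}
\[
\theta_j:=\frac{\lambda_j-w}{1-w},\qquad j\in[r].
\]
Their sum is $p$. As observed in \cite{sung}, a matrix $C$ with spectrum $\lambda$ is a core exactly when $(C-wI_p)/(1-w)$ is a core. So $\lambda\in\Lambda_{p_1,p_2}$ if and only if $(\theta,0,\ldots,0)\in\Lambda_{p_1,p_2}$.

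Let $\calP_{p_1,p_2,r}$ be the set of vectors $(\|A_1\|^2,\ldots,\|A_r\|^2)$, where $A_j\in\bbC^{p_1\times p_2}$ satisfy
\begin{align}\label{eq.balanced}
\sum_{j=1}^rA_jA_j^*=p_2I_{p_1},\qquad\sum_{j=1}^rA_j^*A_j=p_1I_{p_2}.
\end{align}
The left and right singular vectors of $A_j$ can be chosen independently. So (\ref{eq.balanced}) amounts to two instances of Horn's problem for the same lists of squared singular values. By Theorem \ref{thm.horn}, the set $\calP_{p_1,p_2,r}$ is a rational polytope, given as a projection of the solutions of Horn's inequalities. This construction appears in \cite{pz}. For the squared norms to be eigenvalues, the $A_j$ must also be mutually orthogonal. The next result gives two conditions under which this requirement costs nothing.

\begin{thm}\label{thm.spikes}
Let $\lambda$ and $\theta$ be as above.
\begin{itemize}
\item[(i)] If $(p_1,p_2)=(ma,mb)$ and $r\leq m^2$, then $\lambda\in\Lambda_{p_1,p_2}$ if and only if $\theta/m^2\in\calP_{a,b,r}$.
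\item[(ii)] Let $p_1$ and $p_2$ be arbitrary. If $\theta_j-\theta_{j+1}\geq\min(p_1,p_2)$ for all $j<r$, then $\lambda\in\Lambda_{p_1,p_2}$ if and only if $\theta\in\calP_{p_1,p_2,r}$.
\end{itemize}
\end{thm}
\begin{proof}
For (i), apply Theorem \ref{thm.main} to $(\theta,0,\ldots,0)$. The short lists are $(\theta_j,0,\ldots,0)$ for $j\leq r$, and the others vanish. Thus $C_j=m^2\vect(A_j)\vect(A_j)^*$ for $j\leq r$, with $\|A_j\|^2=\theta_j/m^2$. By (\ref{eq.ptrace}), the condition on the partial traces is (\ref{eq.balanced}) in format $(a,b)$. Part (ii) is proved in Appendix \ref{appA4}.
\end{proof}

When $r$ is fixed, the average normalized spike is $p_1p_2/r$. The separation required in (ii) is then a fraction $r/\max(p_1,p_2)$ of this average.

\section{Illustration}\label{sec7}

\begin{example}\label{ex1}
Consider data of format $(3m,2m)$ with $m\geq2$, and a partial-isotropy spectrum with $2\leq r\leq m^2$. The reflected inequalities of Theorem \ref{thm.32} hold automatically, since $\lambda_{5n}=\lambda_{6n}$; see (\ref{eq.AB}) below. Also, (\ref{eq.c}) follows from (\ref{eq.b}). The spectrum therefore occurs if and only if
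\[
\theta_1\leq2(\theta_2+\cdots+\theta_r),\qquad\theta_1\leq\theta_2+3(\theta_3+\cdots+\theta_r).
\]
In particular, a core with exactly two spikes must have them equal. Three spikes in the proportions $3:2:1$ occur, but the proportions $7:3:1$ do not. These conditions do not involve $w$, so they persist arbitrarily close to separability.
\end{example}

\begin{example}
For $m\geq2$, none of the six inequalities in Theorem \ref{thm.32} can be omitted. Spikes in the proportions $7:1:1:1$ violate only (\ref{eq.a}), and the proportions $7:3:1$ violate only (\ref{eq.b}). Next take $2n$ spikes in the proportions $(4n-2):1:\cdots:1$, with $w=0$. In units of $\lambda_2$, inequality (\ref{eq.a}) is an equality, (\ref{eq.b}) reads $3n-1\geq3n-3/2$, and (\ref{eq.c}) reads $3n-1\geq3n-1/2$. So only (\ref{eq.c}) fails. Shrinking these three spectra toward $(1,\ldots,1)$ and reflecting them gives examples for the other three inequalities.
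\end{example}

\begin{example}
The bound $r\leq m^2$ in Theorem \ref{thm.spikes}(i) cannot be raised to $m^2+2$. In format $(2m,m)$ with $m\geq2$, take $\theta_1=n$ and $\theta_2=\cdots=\theta_{n+2}=n/(n+1)$. One vector along the first coordinate axis and $n+1$ vectors along the second show that $\theta/n\in\calP_{2,1,n+2}$. However, the first inequality in (\ref{eq.two}) fails.
\end{example}

\section{Concluding remarks}\label{sec8}

A common factor of the two dimensions can be removed exactly from the eigenvalue problem for cores, at every rank. As a result, the number of inequalities needed is controlled by the aspect ratio in lowest terms, however large the data matrices are. The proof also gives a way to construct a complex core with a prescribed spectrum from $m^2$ matrices of order $ab$. By Section \ref{sec3}, the residual of this smaller problem has no spurious local minimum when the spectrum is attainable.

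Two questions remain. For coprime dimensions, Theorem \ref{thm.main} is a tautology, and Theorem \ref{thm.spikes}(ii) covers only partial-isotropy spectra with separated spikes. Also, the bound in Theorem \ref{thm.bounded} is very large, whereas the true number of inequalities for the ratio $3:2$ is at most six. It would be useful to have a direct combinatorial description of the irredundant inequalities for a general ratio.

\appendix

\section{Deferred proofs}\label{appA}

\subsection{Proofs of the results from Section \ref{sec2}}\label{appA1}

\begin{proof}[Proof of Lemma \ref{lem.deal}]
Consider the partitions of $[nN]$ into sets $S_1,\ldots,S_n$ of size $N$ for which the given sum is a sum of matrices with spectra $(\lambda_k)_{k\in S_i}$. There is at least one. Put $c_i(t)=|S_i\cap[t]|$, and choose such a partition that minimizes
\[
\sum_{t=1}^{nN}\sum_{i=1}^n\Big(c_i(t)^2+\frac in\,c_i(t)\Big).
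\]
Let $i<j$. By the case of two summands \cite{fflp}, we may deal the elements of $S_i\cup S_j$ alternately to $S_i$ and $S_j$. This keeps $c_i(t)+c_j(t)$ fixed and makes $c_i(t)-c_j(t)\in\{0,1\}$. For a given sum $c_i(t)+c_j(t)$, that choice is the unique minimizer of the corresponding two terms. Hence the chosen partition already satisfies $c_i(t)-c_j(t)\in\{0,1\}$ for all $i<j$ and all $t$. This forces $S_i=\{i,i+n,i+2n,\ldots\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.level}]
The Rayleigh quotient of $H$ at $y_1\wedge\cdots\wedge y_k$ is $\sum_{j\leq k}y_j^*Hy_j$. This sum is therefore at most $h_1+\cdots+h_k$, with equality for $k=N$. Summation by parts gives the inequality. If $h$ is sorted, then $h_1+\cdots+h_k$ is the largest eigenvalue of $H$ on $\bigwedge^k\bbC^N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.weyl}]
The matrices $U^m$ and $V^m$ commute with $U$ and $V$. Restricting to a joint eigenspace, we may assume that $U^m=x^mI$ and $V^m=z^mI$ with $x,z\in\mathbb{A}$. The matrix $V/z$ maps the $\zeta^j$-eigenspace of $U/x$ onto the $\zeta^{j+1}$-eigenspace. Choose an orthonormal basis of the $1$-eigenspace, and apply the powers of $V/z$ to it.
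\end{proof}

\subsection{Proofs of the results from Section \ref{sec3}}\label{appA2}

\begin{proof}[Proof of Lemma \ref{lem.descent}]
Put $\varphi(t)=f(\bC_Z(t))$. By (\ref{eq.adjoint}),
\[
\varphi'(0)=-\sum_i\tr(\rho_i(T)[Z_i,C_i])=\sum_i\tr(Z_i[\rho_i(T),C_i]).
\]
In case (i), this equals $-\|Z\|^2<0$.

In case (ii), we have $\varphi'(0)=0$. The tuple $Y$ exists and is unique because $\ell^i_k>\ell^i_l$ at every inversion. Moreover $[Z_i,C_i]=E_i+E_i^*$, and $\Phi(E+E^*)=0$. Writing $Z_i$ in the basis $(y^i_k)$, we get
\[
\varphi''(0)=\|\Phi(E+E^*)\|^2-\sum_i\tr\big(\rho_i(T)[Z_i,[Z_i,C_i]]\big)=\sum_{i,k,l}(h^i_k-h^i_l)(\ell^i_k-\ell^i_l)|(Z_i)_{kl}|^2.
\]
The entry $(Z_i)_{kl}$ vanishes unless $(i,k,l)$ or $(i,l,k)$ is an inversion, and then its coefficient is negative. Since $Z\neq0$, we conclude that $\varphi''(0)<0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.cert}]
Every inversion for $\tau$ is an inversion for $T$. Let $\calN_\tau\subset\calN$ be spanned by the tuples attached to the inversions for $\tau$. Then $\Phi$ is injective on $\calN_\tau$. By equivariance, it maps the span of the inversions of size $c$ into the $c$-eigenspace of $[\tau,\cdot\,]$ on $\mathfrak{g}$. Comparing dimensions proves admissibility. By (\ref{eq.adjoint}), injectivity also means that the adjoint map
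\begin{align}\label{eq.onto}
X\in\mathfrak{g}\longmapsto\big((y^i_l)^*\rho_i(X)y^i_k\big)_{(i,k,l)},
\end{align}
indexed by the inversions for $\tau$, is surjective.

Let $\calF_i$ be the variety of complete flags in $\calE_i$. Let $\Omega_i\subset\calF_i$ be the closed set of flags whose $k$th member has $\rho_i(\tau)$-level at most $h^i_1(\tau)+\cdots+h^i_k(\tau)$ for every $k$. It contains the flag $F_i$ defined by the basis $(y^i_k)$. For real $t$, let $\calE_i^{\leq t}$ be the sum of the eigenspaces of $\rho_i(\tau)$ with eigenvalue at most $t$. Let $H_i\subset GL(\calE_i)$ be the stabilizer of all these subspaces. Then $H_i$ preserves $\Omega_i$.

Consider the morphism
\[
G\times\prod_iH_i\to\prod_i\calF_i,\qquad(g,(\gamma_i)_i)\mapsto(g\gamma_iF_i)_i.
\]
The tangent space of $\calF_i$ at $F_i$ has a basis given by the operators $y^i_l(y^i_k)^*$ with $k<l$. Those that do not come from an inversion belong to the Lie algebra of $H_i$. Modulo these, the differential at the identity restricts on $\mathfrak{g}$ to the map (\ref{eq.onto}). So the differential is surjective. The image of the morphism thus contains a nonempty Zariski open set, and $G\cdot\prod_i\Omega_i$ is dense in the Euclidean topology.

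Let $B\subset G$ consist of the pairs that are upper triangular in orthonormal eigenbases of $\tau_1$ and $\tau_2$, ordered by increasing eigenvalue. Then $B$ acts on $\calE_i$ through $H_i$, and $G=G_{\mathrm{u}}B$ by the QR decomposition. Hence $G\cdot\prod_i\Omega_i=G_{\mathrm{u}}\cdot\prod_i\Omega_i$. This set is compact and dense, so it is all of $\prod_i\calF_i$. For any Hermitian tuple, the flags of eigenvectors therefore lie in $g\cdot\prod_i\Omega_i$ for some $g\in G_{\mathrm{u}}$. Lemma \ref{lem.level} now proves validity.

Finally, take $\tau=T$. If the spectra are solvable, then (\ref{eq.ineq}) and (\ref{eq.value}) give $T=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.32}}\label{appA3}

We work in the setting of Section \ref{sec5.2} with $(a,b)=(3,2)$. Let $\delta^i=(d_i,d_{i+n},\ldots,d_{i+4n})$ be the vector of gaps of $\lambda^{(i)}$. For $h\in\R^6$ with sum zero, let $S(h)\in\R^5$ be its vector of partial sums. Then $\ip{h}{\lambda^{(i)}}=\ip{S(h)}{\delta^i}$. Define
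\begin{align}\label{eq.AB}
\begin{split}
A&:=\ip{(-1,1,3,2,1)}{\delta^1}+\sum_{i=2}^n\ip{(2,4,3,2,1)}{\delta^i},\\
B&:=\ip{(-1,2,3,4,3)}{\delta^1}+\sum_{i=2}^n\ip{(3,4,5,4,3)}{\delta^i}.
\end{split}
\end{align}
Using $\sum_k\lambda_k=6n$, we find that
\[
A=3\lambda[2,2n+1]-6n,\qquad B/2=2\lambda[2,n+1]+\lambda[n+2,3n+1]-\lambda[5n+1,6n]-3n.
\]
So (\ref{eq.a})--(\ref{eq.c}) say that $A\geq0$, $B\geq2d_2$ and $B\geq2d_{n+1}$.

To list the edges, sort the diagonals of $\tau_1$ and $\tau_2$. Let $x,y$ be the consecutive gaps of $\tau_1$ and $z$ the gap of $\tau_2$. The octant $x,y,z\geq0$ is cut by the planes $z=x$, $z=y$ and $z=x+y$. Its rays are generated by $(0,0,1)$, $(1,0,0)$, $(0,1,0)$, $(0,1,1)$, $(1,0,1)$ and $(1,1,1)$. Replacing $\tau$ by $-\tau$ exchanges $x$ and $y$. Up to this exchange and a positive factor, there are four cases.
\begin{center}
\begin{tabular}{ccccc}
\hline
Case & $(x,y,z)$ & sorted $h$ & $S(h)$ & available sizes\\
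\hline
1 & $(0,0,2)$ & $(1,1,1,-1,-1,-1)$ & $(1,2,3,2,1)$ & $2$\\
2 & $(3,0,0)$ & $(2,2,-1,-1,-1,-1)$ & $(2,4,3,2,1)$ & $3,3$\\
3 & $(0,6,6)$ & $(5,5,-1,-1,-1,-7)$ & $(5,10,9,8,7)$ & $6,6,6$\\
4 & $(2,2,2)$ & $(3,1,1,-1,-1,-3)$ & $(3,4,5,4,3)$ & $2,2,2,4$\\
\hline
\end{tabular}
\end{center}
The last column lists the sizes that the inversions of an admissible pattern may use, in all of its vectors $h^i$ together.

\medskip\noindent\emph{Necessity.}
Let $\xi$ be the first vector in an ordered orthonormal eigenbasis of $C_1$. Let $\eta$ be either the second vector of that basis or, if $n\geq2$, a leading eigenvector of $C_2$. Choose a unit vector $e_1\in\bbC^3$ with $\xi\perp\bbC^2\otimes e_1$. Next choose a unit vector $f_1\in\bbC^2$ with $\eta\perp f_1\otimes e_1$, and then a unit vector $e_2\perp e_1$ with $\xi\perp f_1\otimes e_2$. At each step there are fewer linear conditions than dimensions. Complete these vectors to orthonormal bases.

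In these bases, take first $\tau_1=\diag(2,-1,-1)$ and $\tau_2=0$. Then $\xi$ has level at most $-1$. The subspaces of dimensions $1,\ldots,5$ containing $\xi$ have levels at most $-1,1,3,2,1$, respectively. Lemma \ref{lem.level} and (\ref{eq.ineq}) give $A\geq0$.

Take next $\tau_1=\diag(2,0,-2)$ and $\tau_2=\diag(1,-1)$. Then $\xi$ has level at most $-1$ and $\eta$ has level at most $1$. The subspaces containing $\xi$ have levels at most $-1,2,3,4,3$, respectively. For the first choice of $\eta$, the bound for the span of $\xi$ and $\eta$ improves from $2$ to $0$, which gives $B\geq2d_{n+1}$. For the second choice, the first bound for $C_2$ improves from $3$ to $1$, which gives $B\geq2d_2$. When $n=1$, these two inequalities coincide.

Positivity was not used. Since $2I_p-C$ satisfies (\ref{eq.core}) whenever $C$ does, the same inequalities hold for $\lambda^\vee$.

\medskip\noindent\emph{Sufficiency.}
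Assume the six inequalities. By Theorem \ref{thm.bounded}, it is enough to prove that $\sum_i\ip{S(h^i)}{\delta^i}\geq0$ for every admissible pattern on an edge. This is clear unless some $S(h^i)$ has a negative entry. Replace $\lambda$ by $\lambda^\vee$, $\tau$ by $-\tau$, and $h^i$ by the reverse of $-h^{n+1-i}$. This reflection preserves the sum and admissibility, so only the four cases of the table need to be considered. An ordering is obtained from the sorted one by adjacent swaps, one for each inversion. A swap at positions $k,k+1$ lowers $S_k$ by the size of the new inversion.

\emph{Case 1.} The only possible swap lowers $S_3$ to $1$. No entry is negative.

\emph{Case 2.} The unsorted orderings with at most two inversions have $S=(2,1,3,2,1)$, $(2,1,0,2,1)$ or $(-1,1,3,2,1)$. Suppose the last occurs at index $i$, so that all the other vectors are sorted. If $i=1$, the sum is $A$. If $i>1$, the only negative term is $-d_i$. Since $d_i\leq d_1+d_{n+1}$ by (\ref{eq.gaps}), it is offset by the first two terms at index $1$.

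\emph{Case 3.} There is no inversion of size $12$, so $-7$ comes after both entries $5$. A partial sum that includes $-7$ is thus the number of remaining entries. Any other partial sum that includes a $5$ is positive. Two initial entries $-1$ would require four inversions. Hence a negative entry occurs only if some $h^i$ begins with a single $-1$. The pattern is then obtained by at most one further swap from the one in which $h^i=(-1,5,5,-1,-1,-7)$ and all other vectors are sorted. It follows that, entrywise, $S(h^i)\geq(-1,4,3,8,1)$ and $S(h^j)\geq(5,4,9,8,1)$ for $j\neq i$. These coefficients dominate those of the pattern treated in Case 2.

\emph{Case 4.} There is no inversion of size $6$, so $-3$ comes after $3$. If $S_2<0$, the first two entries are $-1,-1$. If $S_3<0$, the first three entries are $-1,-1,1$ or $3,-1,-3$, in some order. Each possibility creates two inversions of size $4$, and is excluded. By reflection, $S_4\geq0$ as well. So a negative entry occurs only if some $h^i$ begins with $-1$ or ends with $1$. Either event uses the only inversion of size $4$, and by reflection we may assume the first.

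The pattern is then obtained by at most one further swap, of size $2$, from the one in which $h^i=(-1,3,1,1,-1,-3)$ and all other vectors are sorted. If $i>1$, the first two coefficients at index $1$ are at least $1$, and they offset $-d_i$ as in Case 2. Let $i=1$. Before the further swap, the sum is
\[
B=A+\ip{(0,1,0,2,2)}{\delta^1}+\sum_{j=2}^n\ip{(1,0,2,2,2)}{\delta^j}.
\]
The swap lowers one of $S_2,S_4,S_5$ at index $1$, or one of $S_1,S_3,S_5$ at another index, by $2$. The sum remains at least $A$ unless the swap lowers $S_2$ at index $1$ or $S_1$ at another index. In those cases the sum is $B-2d_j$ for some $2\leq j\leq n+1$. For $j=2$ and $j=n+1$, this is nonnegative by assumption. For the other values of $j$, (\ref{eq.gaps}) gives
\[
B-2d_j\geq A+d_2+d_{n+1}-d_j\geq A\geq0.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm.spikes}(ii)}\label{appA4}

Necessity follows from the spectral decomposition and (\ref{eq.ptrace}). For sufficiency, we combine Section \ref{sec3} with an argument on supports of invariants in the spirit of \cite{franz}.

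Suppose that $\theta\in\calP:=\calP_{p_1,p_2,r}$, but that $(\theta,0,\ldots,0)$ is not the spectrum of a core. In Section \ref{sec3}, take $s=1$, $(q_1,q_2)=(p_1,p_2)$, $C_2=-p_2I$ and $C_3=-p_1I$, and minimize $f$ over $C_1\in\calO(\theta,0,\ldots,0)$. By Corollary \ref{cor.real}, we have $T\neq0$. By Lemma \ref{lem.descent}, the minimizer is stationary and $\Phi$ is injective on $\calN$. We may assume that $T_1$ and $T_2$ are diagonal; both have trace zero. Write $y_k$ and $h_k$ for $y^1_k$ and $h^1_k$, and let $h=(h_1,\ldots,h_r)$. Then $\ip{h}{\theta}<0$ by (\ref{eq.value}). Put
\[
\kappa:=\min(p_1,p_2),\qquad R:=\sum_{l<k\leq r}\max(h_l-h_k,0).
\]
We shall prove that
\begin{align}\label{eq.drop}
\ip{h}{x}\geq-\kappa R\quad\text{for every }x\in\calP.
\end{align}

Index the coordinates of $(\bbC^p)^r$ by $(u,v,k)\in[p_1]\times[p_2]\times[r]$, and give this coordinate the \emph{excess} $(T_1)_{uu}+(T_2)_{vv}-h_k$. Let $\mathcal{W}$ be the span of the coordinates with excess at most $0$. It contains $y=(y_1,\ldots,y_r)$. The tangent space $\mathfrak{g}y$ of the orbit of $y$ is graded by excess, since an eigenvector of $[T,\cdot\,]$ with eigenvalue $c$ sends $y$ to a vector of excess $c$.

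By the surjectivity of (\ref{eq.onto}), the quotient of $(\bbC^p)^r$ by $\mathfrak{g}y+\mathcal{W}$ is spanned by the vectors with $y_l$ in position $k$ and zeros elsewhere, for $l<k\leq r$ and $h_l>h_k$. Such a vector has excess $h_l-h_k$. The quotient therefore has a basis of coordinate vectors whose excesses are positive and add up to at most $R$. Let $\mathcal{W}'$ be the span of $\mathcal{W}$ and these coordinates. The action map $G\times\mathcal{W}'\to(\bbC^p)^r$ has a surjective differential at $(I,y)$, so $G\cdot\mathcal{W}'$ is dense.

Since $\calP$ is a rational polytope, it suffices to prove (\ref{eq.drop}) for rational $x$. A solution of (\ref{eq.balanced}) with $\|A_k\|^2=x_k$ is a zero of the moment map of $SL_{p_1}\times SL_{p_2}$ on the product of projective spaces indexed by $\{k:x_k>0\}$, with weights $x_k$. By the Kempf--Ness theorem \cite{kn}, such a point is semistable. That is, for some $N\geq1$, there is a nonzero $SL_{p_1}\times SL_{p_2}$-invariant polynomial on $(\bbC^p)^r$ that is homogeneous of degree $Nx_k$ in the $k$th argument.

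This polynomial does not vanish identically on $\mathcal{W}'$, because $G\cdot\mathcal{W}'$ is dense. So it has a monomial in the coordinates of $\mathcal{W}'$. Let $Nz_{uvk}$ be the exponents of this monomial. Homogeneity and invariance under diagonal matrices of determinant $1$ give
\[
\sum_{u,v}z_{uvk}=x_k,\qquad\sum_{v,k}z_{uvk}=p_2,\qquad\sum_{u,k}z_{uvk}=p_1.
\]
In particular, $0\leq z_{uvk}\leq\kappa$. Since $T_1$ and $T_2$ have trace zero,
\[
-\ip{h}{x}=\sum_{u,v,k}z_{uvk}\big((T_1)_{uu}+(T_2)_{vv}-h_k\big)\leq\kappa R,
\]
which is (\ref{eq.drop}).

Finally, arrange $h$ in increasing order by adjacent swaps. Exchanging adjacent entries $t>t'$ in positions $k,k+1$ lowers the inner product with $\theta$ by $(t-t')(\theta_k-\theta_{k+1})\geq\kappa(t-t')$. Each pair counted in $R$ is exchanged exactly once. So some permutation $x$ of $\theta$ satisfies
\[
\ip{h}{x}\leq\ip{h}{\theta}-\kappa R<-\kappa R.
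\]
Since $\calP$ is invariant under permutations, this contradicts (\ref{eq.drop}). \qed

\end{document}
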